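\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\E}{\mathbf{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\err}{err}

\title{A Short Proof of the Feldman--Langberg Coreset Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ points in $\REAL^d$, we seek a small weighted set whose sum of distances to any $k$ centers is within a factor of $1\pm\eps$ of that of the input. Feldman and Langberg [STOC'11] reduced the construction of such \emph{coresets}, for general cost functions, to that of $\eps$-approximations. They concluded that for $k$-median a sample of $O((dk+\log(1/\delta))/\eps^2)$ points succeeds with probability $1-\delta$.

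We prove both statements from scratch. The reduction takes one well-known integral. The difficulty lies in the sample bound, for which we give a new proof of about two pages. Its only outside ingredient is Bernstein's inequality. One greedy partition of space replaces the VC theory of the original proof, as well as the rings, groups and Gaussian processes of later ones.

The new proof loses no logarithmic factor, whereas the original argument is known to need an extra $\log k$. It also applies to doubling metrics, and yields coresets of the same size with positive weights.
\end{abstract}

\section{Introduction}
A common way to cluster a large data set is to compress it first. Let $P$ be a set of $n$ points in a metric space $(\MM,\dist)$, and let $X$ consist of the non-empty sets of at most $k$ points of $\MM$, called \emph{queries}. The $k$-median cost of $x\in X$ is $\cost(P,x)=\sum_{p\in P}\dist(p,x)$, where $\dist(p,x)$ is the distance from $p$ to the nearest center in $x$. For a set $D$ with weights $w$, put $\cost(D,x)=\sum_{p\in D}w(p)\dist(p,x)$. Then $D$ is an \emph{$\eps$-coreset} if
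\[
\forall x\in X:\quad |\cost(D,x)-\cost(P,x)|\leq\eps\cost(P,x).
\]
Early coresets for this problem were built from grids~\cite{HM04}, and later ones from random samples~\cite{Che09,LS10}. The framework of Feldman and Langberg~\cite{FL11} gave a size close to linear in both $k$ and $d$. Their algorithm takes a few lines. The work is in showing that one sample serves infinitely many queries at once.

\subsection{This work}
The coreset result of~\cite{FL11} has two parts. The first, which that paper calls its main theorem (Theorem~4.11, proved as Theorem~13.1), is a deterministic reduction. It bounds the error of a coreset, assuming that an $\eps$-approximation of a certain range space is given. The second (Theorems~4.8 and~4.9) says that for $k$-median a sample of
\begin{equation}\label{eq:t}
t\geq\frac{c}{\eps^2}\Big(dk+\log\frac1\delta\Big)
\end{equation}
points suffices in $\REAL^d$, and likewise in an $n$-point metric with $\log n$ in place of $d$.

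We prove both parts. The first has a standard proof of a few lines, which we include and do not claim as new. Our contribution is the proof of the second. We do not revisit the bicriteria algorithms of~\cite{FL11}, or its applications to lines, subspaces, higher powers of distances, and weak and streaming coresets.

Section~\ref{sec:contrib} compares our proof with earlier ones, Section~\ref{sec:ideas} explains the ideas and their sources, and Section~\ref{sec:over} states the algorithms and theorems. Complete proofs are in the appendix.

\section{Concrete Contributions}\label{sec:contrib}
\subsection{General functions}
In~\cite{FL11}, the reduction rests on a partition of the functions into quantiles (Theorem~6.8 there). Integrating over level sets is shorter; this device is used in~\cite{FSS20} and explained in~\cite[Section~1.2]{CDR25}. Theorem~\ref{thm:general} states the bound that it gives.

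\subsection{$k$-Median}
\noindent\textbf{Strong coresets in $\REAL^d$.}
We prove~\eqref{eq:t} for the sampling distribution of~\cite{FL11}. The shortest earlier route that we know is the original one: bound the dimension of a range space, and apply the sampling theorem of Li, Long and Srinivasan~\cite{LLS01}. Written out, this takes a count of sign patterns, symmetrization, a packing bound for classes of bounded pseudo-dimension, and chaining. Of these steps we keep only chaining.

That route also falls short of~\eqref{eq:t}. As Bachem, Lucic and Krause observed~\cite[Section~2.6]{BLK17}, the quantity bounded by $O(dk)$ in~\cite{FL11} is a shattering dimension, while~\cite{LLS01} requires the pseudo-dimension. Csik\'os, Mustafa and Kupavskii~\cite{CMK19} then showed that unions of $k$ halfspaces have VC-dimension $\Omega(dk\log k)$ for $d\geq4$. The result of~\cite{FL11} is accordingly quoted with an extra factor of $\log k$ in~\cite{BFL16,CSS21}.

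A second route, due to Cohen-Addad, Saulpic and Schwiegelshohn~\cite{CSS21}, avoids VC theory. It divides the clusters into rings, collects the rings into groups, and discretizes the centers. Its successors~\cite{CLSS22,BCP24,CDR25} classify the clusters by cost and bound a Gaussian process for each class. Recent analyses that also handle capacities~\cite{PSSW26,PSS26} give size $\tilde O(dk/\eps^2)$. In $\REAL^d$, all of these bounds carry logarithmic factors, although several of them improve on~\eqref{eq:t} when $d$ is large. We know of no earlier complete proof of~\eqref{eq:t} as stated.

\medskip\noindent\textbf{Metric spaces.}
The same proof covers metrics of doubling dimension $d$, for which~\cite{CSS21} obtains size $k(d+\log k)\eps^{-2}\,\mathrm{polylog}(1/\eps)$. It also covers $n$-point metrics. We claim no simplification in that case, where a union bound over all queries is enough; see~\cite{PSSW26}.

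\medskip\noindent\textbf{Positive weights.}
The algorithm of~\cite{FL11} may give negative weights to $O(k)$ auxiliary points. We show that if the sample is stratified, these points can be deleted at no cost in size. Other ways to control the total weight of each cluster appear in~\cite{PSSW26,PSS26}.

\section{Novelties in proof techniques}\label{sec:ideas}
We start as in~\cite[Theorem~14.5]{FL11}. Each point $p$ has a nearby center $p'$ in a rough solution, at distance at most $r_p$. The sample only has to estimate the sum of the differences $\dist(p,x)-\dist(p',x)$, each of which is at most $r_p$ in absolute value. As in~\cite{FL11,CSS21}, at precision $\eta$ we only need to locate the centers within distance about $r_p/\eta$ of $p$, up to an error of $\eta r_p$. The obstacle is that the numbers $r_p$ range over many scales.

\medskip\noindent\textbf{One partition for all scales:}
We partition space into cells, and allow each cell to be too coarse for an $\eta/k$ fraction of the points. A query meets at most $k$ cells, so only an $\eta$ fraction of the points is affected. A greedy rule achieves this with $k\cdot(2/\eta)^{O(d)}$ cells, however many scales are present. The rule adapts the \emph{quorum clustering} of Carmi et al.~\cite{CDH05}, which Har-Peled and Kumar applied to proximity search among points and balls~\cite{HK11,HK14}. Its use for coresets appears to be new. The partition is needed only in the analysis.

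\medskip\noindent\textbf{Counting sets of cells:}
We describe a query by the \emph{unordered} set of cells that it meets. With $N\geq k$ cells there are at most $(eN/k)^k$ such sets. Since $N$ is linear in $k$, the ratio $N/k$ does not depend on $k$. This is why no $\log k$ appears.

\medskip\noindent\textbf{Envelopes instead of range spaces:}
All queries with the same description are accurate on the same points. Their cost functions therefore lie between two envelopes that are close on average, and no symmetrization is needed. We finish by chaining the envelopes. This is the elementary, bounded case of the classical bracketing method (see~\cite{Oss87}); brackets for clustering costs were used, for example, in~\cite{TD13}.

\section{Framework overview}\label{sec:over}
\subsection{$\eps$-Approximations and coresets}
In this subsection $X$ is any set, $F$ is a finite set of functions from $X$ to $[0,\infty)$, and $\cost(F,x)=\sum_{f\in F}f(x)$. Let $G$ be a multiset of such functions. A non-empty multiset $S$ of members of $G$ is an \emph{$\eps$-approximation} of $G$ if, for all $x\in X$ and $r\geq0$, the fractions of functions $g$ with $g(x)\leq r$ in $S$ and in $G$ differ by at most $\eps$.

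The algorithm \textsc{B-Coreset} of~\cite{FL11} receives, for each $f\in F$, a substitute function $f'$, a threshold function $s_f$, and an integer $m_f\geq1$. Put $M(x)=\{f\in F: f'(x)\leq s_f(x)\}$. Let $g_f(x)=f(x)/m_f$ if $f\in M(x)$, and $g_f(x)=0$ otherwise. Let $G$ contain $m_f$ copies of each $g_f$, and let $S$ be an $\eps$-approximation of $G$. The output is a set $D$ of functions with
\[
\cost(D,x)=\sum_{f\notin M(x)}f'(x)+\frac{|G|}{|S|}\sum_{g\in S}g(x).
\]

\begin{theorem}\label{thm:general}
For every $x\in X$, with an empty maximum read as $0$,
\[
|\cost(F,x)-\cost(D,x)|\leq\sum_{f\notin M(x)}|f(x)-f'(x)|+\eps\max_{f\in M(x)}\frac{f(x)}{m_f}\sum_{f\in F}m_f .
\]
\end{theorem}

Theorem~13.1 of~\cite{FL11} follows by substituting its hypothesis that $f(x)\leq2s_f(x)$ for $f\in M(x)$. The inequality of Theorem~4.11 there follows when $f(x)\leq s_f(x)$ for $f\in M(x)$. That statement omits the hypothesis, but one is needed: otherwise $f'=s_f=0$ would force the error to vanish.

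\subsection{From bicriteria to coresets}
We return to $k$-median. Only one property of the space is used.

\begin{definition}\label{def:dim}
Let $d\geq1$. A metric space $\MM$ is \emph{$d$-splittable} if, for every $\gamma\in(0,1]$, every bounded set $U\subseteq\MM$ can be partitioned into at most $(5/\gamma)^d$ parts of diameter at most $\gamma\diam(U)$.
\end{definition}

The space $\REAL^d$ is $d$-splittable. Indeed, let $\Delta=\diam(U)>0$, take a maximal $(\gamma\Delta/2)$-separated subset of $U$, and assign each point of $U$ to its nearest member. The open balls of radius $\gamma\Delta/4$ around the members are disjoint and lie in a ball of radius $\Delta+\gamma\Delta/4$. Hence there are at most $(1+4/\gamma)^d$ members. A space of $n\geq2$ points is $(\log_2n)$-splittable, using singletons. A space of doubling dimension $d$ is $d$-splittable, by halving the radius $\lceil\log_2(2/\gamma)\rceil$ times.

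As in~\cite[Theorem~4.8]{FL11}, the input includes a \emph{bicriteria approximation}. This is a set $B\subseteq\MM$ of $O(k)$ points such that, for a constant $\alpha\geq1$,
\begin{equation}\label{eq:B}
\forall x\in X:\quad\cost(P,B)\leq\alpha\cost(P,x);
\end{equation}
see~\cite{MP04,Che09} for constructions. Let $p'$ be a point of $B$ nearest to $p$, and let $P_b=\{p\in P:p'=b\}$. We discard every $b$ with $P_b=\emptyset$. We assume $\cost(P,B)>0$, since otherwise $B$ with weights $|P_b|$ is an exact coreset. By the triangle inequality and~\eqref{eq:B},
\begin{equation}\label{eq:proj}
\sum_{b\in B}|P_b|\dist(b,x)\leq\cost(P,B)+\cost(P,x)\leq(1+\alpha)\cost(P,x).
\end{equation}
Both algorithms in Figure~\ref{fig:alg} choose positive numbers $r_p\geq\dist(p,B)$. Throughout, we write
\[
R=\sum_{p\in P}r_p,\qquad \mu(p)=r_p/R .
\]

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{15cm}
\textbf{Algorithm} \textsc{$k$-Median-Coreset}$(P,B,t)$
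\begin{enumerate}\itemsep0pt
\item Let $a=\cost(P,B)/n$. For $p\in P$, let $r_p=(\lceil\dist(p,B)/a\rceil+1)\,a$.
\item Draw $q_1,\dots,q_t$ independently from $\mu$. Give $q_i$ the weight $w_i=1/(t\mu(q_i))$.
\item Give each $b\in B$ the weight $w(b)=|P_b|-\sum_{i:\,q_i\in P_b}w_i$.
\item Return the weighted sample together with the weighted set $B$.
\end{enumerate}
\textbf{Algorithm} \textsc{Positive-Coreset}$(P,B,t)$
\begin{enumerate}\itemsep0pt
\item Let $a_b=\cost(P,B)/(|B|\,|P_b|)$. For $p\in P_b$, let $r_p=(\lfloor\dist(p,B)/a_b\rfloor+1)\,a_b$.
\item List $P$ cluster by cluster, each $P_b$ in non-decreasing order of $r_p$. In this order, cut $[0,1)$ into intervals $I_p$ of length $\mu(p)$.
\item For $i=1,\dots,t$, independently draw a uniform $\xi_i\in[\frac{i-1}t,\frac it)$, and let $q_i$ be the point with $\xi_i\in I_{q_i}$.
\item Return $q_1,\dots,q_t$ with the weights $w_i=1/(t\mu(q_i))$.
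\end{enumerate}
\end{minipage}}
\caption{The algorithm of~\cite{FL11} and a stratified variant. Weights of repeated points are added.}\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:main}
Let $P$ be a set of $n$ points in a $d$-splittable space, such as $\REAL^d$, and let $B$ be as above. Let $0<\eps,\delta<1/2$, and let $t$ satisfy~\eqref{eq:t} for a large enough constant $c$. Each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(i)] \textsc{$k$-Median-Coreset}$(P,B,t)$ returns an $\eps$-coreset $D\subseteq P\cup B$ of at most $t+|B|$ points.
\item[(ii)] \textsc{Positive-Coreset}$(P,B,t)$ returns an $\eps$-coreset $D\subseteq P$ of at most $t$ points, with positive weights.
\end{enumerate}
Both algorithms use $O(nk)$ distance evaluations and $O(nk+t\log n)$ further time. In $\REAL^d$ the total is $O(ndk+t\log n)$.
\end{theorem}

\noindent\textbf{Remarks.}
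In Step~3,~\cite{FL11} uses $(1+10\eps)|P_b|$ in place of $|P_b|$. By~\eqref{eq:proj} this changes the cost by $O(\eps)\cost(P,x)$, so~(i) covers that version after $\eps$ is rescaled by a constant. The running time in~\cite{FL11} has two further terms, which come from computing $B$. Finally, the restatement in~\cite[Theorem~16.4]{FL11} prints sizes without the product $dk$, although its proof uses dimension $O(dk)$. We read this as a misprint and follow Theorem~4.8.

\newpage
\noindent{\bf\Large Appendix}

\section{Road map}
\begin{itemize}\itemsep0pt
\item Section~\ref{sec:general} proves Theorem~\ref{thm:general}. The later sections do not depend on it.
\item Section~\ref{sec:cells} partitions space into cells, and then the queries into few classes.
\item Section~\ref{sec:chain} shows that having few classes makes a small sample accurate.
\item Section~\ref{sec:kmed} deduces Theorem~\ref{thm:main}.
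\end{itemize}

\section{From $\eps$-approximations to $B$-coresets}\label{sec:general}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix $x$, and let $a=\max_{f\in M(x)}f(x)/m_f$. Every $g\in G$ has $0\leq g(x)\leq a$. Hence, for both $H=G$ and $H=S$,
\[
\frac1{|H|}\sum_{g\in H}g(x)=\int_0^a\frac{|\{g\in H:g(x)>r\}|}{|H|}\,dr .
\]
The two integrands differ by at most $\eps$. Therefore $\frac{|G|}{|S|}\sum_{g\in S}g(x)$ is within $\eps a|G|=\eps a\sum_fm_f$ of $\sum_{g\in G}g(x)=\sum_{f\in M(x)}f(x)$. Each $f\notin M(x)$ adds an error of at most $|f(x)-f'(x)|$.
\end{proof}

\section{From cells to classes of queries}\label{sec:cells}
Let $\MM$ be $d$-splittable. Fix positive numbers $r_p\geq\dist(p,B)$, and the resulting $R$ and $\mu$. For a function $g$ on $P$, write $\E g=\sum_p\mu(p)g(p)$.

\begin{lemma}\label{lem:cells}
Let $\gamma,\theta\in(0,1]$, and let $A_p\subseteq\MM$ be a non-empty bounded set for each $p\in P$. Say that $p$ \emph{conflicts} with a set $Q\subseteq\MM$ if $Q$ meets $A_p$ and $\diam(Q)>\gamma\diam(A_p)$. Then $\MM$ can be partitioned into at most $1+(15/\gamma)^d/\theta$ cells, such that the points in conflict with any one cell have $\mu$-measure less than $\theta$.
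\end{lemma}
\begin{proof}
Initially all points of $P$ are \emph{active}. While the active points have measure at least $\theta$, do the following.
\begin{enumerate}\itemsep0pt
\item Among the sets $T$ of active points with $\mu(T)\geq\theta$, choose one for which $U=\bigcup_{p\in T}A_p$ has the smallest diameter, $\Delta$.
\item Split $U$ into at most $(15/\gamma)^d$ parts of diameter at most $\gamma\Delta/3$. Remove the earlier cells from each part. The non-empty remainders are new cells.
\item Make the points of $T$ inactive.
\end{enumerate}
There are at most $1/\theta$ rounds. Whatever is left of $\MM$ at the end forms one leftover cell.

Once $p$ is inactive, $A_p$ is covered by existing cells. So a cell conflicts only with points that were active when it was created. This settles the leftover cell. Now let $Q$ be created in a round with diameter $\Delta$. If $p$ conflicts with $Q$, then $A_p$ meets $Q$ and $\diam(A_p)<\diam(Q)/\gamma\leq\Delta/3$. The union of these finitely many sets $A_p$, if there are any, has diameter less than $\Delta/3+\diam(Q)+\Delta/3\leq\Delta$. By the minimality of $\Delta$, the conflicting points have measure less than $\theta$.
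\end{proof}

For every query $x\in X$, define a function on $P$ by
\[
h_x(p)=\frac{\dist(p,x)-\dist(p',x)}{r_p}.
\]
Since $\dist(p,p')\leq r_p$, its values lie in $[-1,1]$. Put $\lambda(x)=4+2\cost(P,x)/R$.

\begin{lemma}\label{lem:classes}
For every $\eta\in(0,1]$, the set $X$ can be partitioned into at most $(8/\eta)^{3dk}$ classes such that, with $[x]$ denoting the class of $x$,
\begin{equation}\label{eq:osc}
\forall x\in X:\quad\E\sup_{z\in[x]}|h_z-h_x|\leq\eta\lambda(x).
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:cells} with $\gamma=\eta^2/6$ and $\theta=\eta/k$, where $A_p$ is the closed ball of radius $3r_p/\eta$ around $p$. The number of cells is $N\leq1+(k/\eta)(90/\eta^2)^d\leq kK$, where $K=(91/\eta^3)^d$. Put two queries in the same class if they meet the same set of cells. The number of classes is at most
\[
\sum_{i\leq k}\binom Ni\leq K^k\Big(1+\frac1K\Big)^N\leq(eK)^k\leq(8/\eta)^{3dk}.
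\]

Fix $x$. Call $p$ \emph{bad} if it conflicts with a cell that $x$ meets, or if $\dist(p,x)>r_p/\eta$. The points of the first kind have measure at most $k\theta=\eta$. A point of the second kind has $\mu(p)<\eta\dist(p,x)/R$. Thus the bad points have measure at most $\eta+\eta\cost(P,x)/R$.

Suppose that $p$ is not bad. Let $z\in[x]$ and $q\in\{p,p'\}$, and let $y$ be a point of $x\cup z$ nearest to $q$. Then
\[
\dist(p,y)\leq r_p+\dist(q,x)\leq2r_p+\dist(p,x)\leq3r_p/\eta,
\]
so the cell $Q$ of $y$ meets $A_p$. Both $x$ and $z$ meet $Q$, because one of them does. In particular $p$ does not conflict with $Q$, and so $\diam(Q)\leq\gamma\cdot6r_p/\eta=\eta r_p$. Hence $\dist(q,x)$ and $\dist(q,z)$ both lie between $\dist(q,y)$ and $\dist(q,y)+\eta r_p$. Using this for $q=p$ and for $q=p'$ gives $|h_z(p)-h_x(p)|\leq2\eta$.

At a bad point the difference is at most $2$. The left hand side of~\eqref{eq:osc} is therefore at most $2\eta+2(\eta+\eta\cost(P,x)/R)=\eta\lambda(x)$.
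\end{proof}

\section{From classes of queries to samples}\label{sec:chain}
\begin{definition}
A \emph{$\mu$-sample} is a sequence of independent random points $q_1,\dots,q_t\in P$ such that $\sum_i\Pr[q_i=p]=t\mu(p)$ for every $p\in P$. For a function $g$ on $P$, let $\err(g)=\frac1t\sum_ig(q_i)-\E g$.
\end{definition}

We use Bernstein's inequality in the following form~\cite[Theorem~2.10]{BLM13}. Let $Z_1,\dots,Z_t$ be independent, with $|Z_i|\leq b$ and with second moments that sum to at most $V$. Then for $L>0$, the probability that $\sum_iZ_i$ exceeds its mean by more than $\sqrt{2VL}+bL/3$ is at most $e^{-L}$.

For a fixed $g:P\to[-2,2]$, we may take $Z_i=g(q_i)$, $b=2$ and $V=2t\,\E|g|$. So with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:bern}
\err(g)\leq2\sqrt{\E|g|\cdot L/t}+L/t .
\end{equation}

\begin{lemma}\label{lem:chain}
There is an absolute constant $c_0\geq1$ with the following property. Let $\eps,\delta\in(0,1)$ and $t\geq(3dk+\ln(1/\delta))/\eps^2$. Then, with probability at least $1-\delta$, a $\mu$-sample of size $t$ satisfies
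\[
\forall x\in X:\quad|\err(h_x)|\leq c_0\,\eps\lambda(x).
\]
\end{lemma}
\begin{proof}
Put $v=3dk$ and $J=\lceil\log_2(1/\eps)\rceil$. For $j\geq1$, let $u_{x,j}=\sup_{z\in[x]}h_z$ be the pointwise supremum over the class of $x$ in Lemma~\ref{lem:classes} with $\eta=2^{-j}$. Let $u_{x,0}=1$. By~\eqref{eq:osc}, and since $\lambda(x)\geq2$, for all $j\geq0$ we have
\[
h_x\leq u_{x,j}\leq1\qquad\text{and}\qquad\E(u_{x,j}-h_x)\leq2^{-j}\lambda(x).
\]
Thus $g_{x,j}=u_{x,j}-u_{x,j-1}$ has values in $[-2,2]$, and $\E|g_{x,j}|\leq3\cdot2^{-j}\lambda(x)$.

The function $g_{x,j}$ depends only on the classes of $x$ at two levels, and these do not depend on the sample. So as $x$ varies there are at most $(8\cdot2^j)^{2v}\leq e^{6vj}$ such functions. Apply~\eqref{eq:bern} to each of them with
\[
L=8j\eps^2t\geq6vj+2j+\ln(1/\delta).
\]
Except with probability at most $\sum_{j\geq1}\delta e^{-2j}\leq\delta/2$, we obtain
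\[
\forall x\in X,\ j\geq1:\quad\err(g_{x,j})\leq10\eps\sqrt{j2^{-j}\lambda(x)}+8j\eps^2 .
\]
Now $h_x\leq u_{x,J}=1+\sum_{j=1}^Jg_{x,j}$ and $\err(1)=0$. Hence,
\[
\err(h_x)\leq\err(u_{x,J})+\E(u_{x,J}-h_x)
\leq10\eps\sqrt{\lambda(x)}\sum_{j\geq1}\sqrt{j2^{-j}}+8J^2\eps^2+\eps\lambda(x).
\]
The series converges, $J^2\eps\leq J^22^{1-J}$ is bounded, and $\lambda(x)\geq1$. So the right hand side is at most $c_0\eps\lambda(x)$. The functions $-h_x$ also satisfy~\eqref{eq:osc}, and the same argument bounds $\err(-h_x)$, except with probability at most $\delta/2$.
\end{proof}

\section{$k$-Median}\label{sec:kmed}
\subsection{Strong Coresets}
\begin{lemma}\label{lem:core}
Let $t$ be as in Theorem~\ref{thm:main}, and suppose that $R\leq3\cost(P,B)$. Let $D$ consist of a $\mu$-sample $q_1,\dots,q_t$ with weights $w_i=1/(t\mu(q_i))$, and of the points $b\in B$ with weights $w(b)=|P_b|-\sum_{i:\,q_i\in P_b}w_i$. Then $D$ is an $(\eps/2)$-coreset with probability at least $1-\delta$.
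\end{lemma}
\begin{proof}
By the choice of the weights,
\begin{align*}
\cost(D,x)-\cost(P,x)
&=\sum_{i=1}^tw_i\big(\dist(q_i,x)-\dist(q_i',x)\big)-\sum_{p\in P}\big(\dist(p,x)-\dist(p',x)\big)\\
&=\frac Rt\sum_{i=1}^th_x(q_i)-R\,\E h_x=R\cdot\err(h_x).
\end{align*}
By~\eqref{eq:B}, we have $R\lambda(x)=4R+2\cost(P,x)\leq14\alpha\cost(P,x)$. It remains to apply Lemma~\ref{lem:chain} with $\eps/(28\alpha c_0)$ in place of $\eps$, which~\eqref{eq:t} allows when $c$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Here $\dist(p,B)<r_p\leq\dist(p,B)+2\cost(P,B)/n$. Hence $R\leq3\cost(P,B)$, and Lemma~\ref{lem:core} applies. Finding the points $p'$ takes $n|B|=O(nk)$ distance evaluations, and each draw is a binary search in the prefix sums of $\mu$.
\end{proof}

\subsection{Positive Weights}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Here $\dist(p,B)<r_p\leq\dist(p,B)+a_b$ for $p\in P_b$, so $R\leq2\cost(P,B)$. The points $q_i$ form a $\mu$-sample, since $\Pr[q_i=p]$ is $t$ times the length of $I_p\cap[\frac{i-1}t,\frac it)$. By Lemma~\ref{lem:core}, it suffices to show that deleting the weighted set $B$ changes the cost by at most $(\eps/2)\cost(P,x)$.

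Fix $b\in B$. Define $\varphi$ on $[0,1)$ to be $1/\mu(p)$ on $I_p$ for $p\in P_b$, and zero elsewhere. Then
\[
w(b)=\int_0^1\varphi-\frac1t\sum_{i=1}^t\varphi(\xi_i).
\]
This is the error of a Riemann sum. Its absolute value is at most $1/t$ times the sum of the oscillations of $\varphi$ on the $t$ subintervals, and hence at most $1/t$ times the total variation of $\varphi$. By the order of the list, $\varphi$ jumps up at most once and is otherwise non-increasing. Its variation is thus at most $2\max\varphi\leq2R/a_b\leq4|B|\,|P_b|$. So $|w(b)|\leq4|B|\,|P_b|/t$ for every outcome of the sample. By~\eqref{eq:proj},
\[
\Big|\sum_{b\in B}w(b)\dist(b,x)\Big|\leq\frac{4|B|(1+\alpha)}{t}\cost(P,x)\leq\frac\eps2\cost(P,x),
\]
where the last step uses $|B|=O(k)$ and $t\geq ck/\eps^2$.

The running time is as in~(i), apart from the sorting. The keys $r_p/a_b$ are integers of size at most $n^2+1$, so radix sort takes $O(n)$ time.
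\end{proof}

\end{document}
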